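\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\su}{\operatorname{supp}}
\newcommand{\tf}{\widetilde f}
\newcommand{\tg}{\widetilde g}
\newcommand{\tH}{\widetilde H}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Zero-Chain Lower Bounds Hold for All Randomized Algorithms\\ in Bilevel, Min-Max and Single-Level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lower bounds in smooth optimization are proved by exhibiting a zero-chain. Such a proof covers zero-respecting and deterministic algorithms. The standard extension to randomized algorithms needs a chain that is exactly flat in its undiscovered coordinates, which rules out chains that run through a quadratic lower level. We show that flatness is unnecessary. If a $C^\infty$ zero-chain keeps zero-respecting algorithms away from $\epsilon$-stationary points for $N$ queries, then every randomized algorithm fails for the same $N$ queries. The accuracy and the constants of the problem class change by an arbitrarily small amount. Smoothness of any order, a quadratic lower level and min-max structure are all preserved. The proof hides the chain behind a small Gaussian polynomial. As a consequence, the randomized complexity of bilevel optimization with a quadratic lower level is $\widetilde\Theta(\kappa^{5/2}\epsilon^{-2})$. The optimal rates $\sqrt\kappa\epsilon^{-2}$ for min-max problems and $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ for highly smooth minimization also remain optimal under randomization. We prove a similar transfer for stochastic oracles, and we obtain the $\kappa^{5/2}\epsilon^{-2}$ bound in polynomial dimension.
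\end{abstract}

\section{Introduction}
We study how many oracle calls are needed to find a point with $\|\nabla H(x)\|<\epsilon$ for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}H(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^n}g(x,y).
\end{equation}
Here $f$ may be nonconvex, and $g$ is strongly convex in $y$ with condition number $\kappa$. Min-max optimization is the case $g=-f$, and single-level optimization is the case without $y$.

\citet{ji2026} proved a lower bound of $\Omega(\kappa^{3/2}\epsilon^{-2})$ for \eqref{eq:problem} and proposed quadratic $g$ as the first case to settle. \citet{cjz} raised the bound to $\Omega(\kappa^{5/2}\epsilon^{-2})$ and matched it, up to logarithms, for quadratic $g$. Both proofs construct a \emph{zero-chain}, an instance on which each gradient uncovers only the next few coordinates. This slows down zero-respecting algorithms, which never touch a coordinate before a gradient uncovers it. A resisting oracle extends the conclusion to deterministic algorithms. It does not cover methods that probe random directions, such as sketching, randomized preconditioning or random perturbation. A fixed quadratic lower level is a natural place to try these methods.

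The usual remedy is to rotate the chain at random in high dimension. A query then has only a tiny overlap with the undiscovered directions. However, the oracle is exact, so a tiny overlap is harmless only if the function ignores it. For example, let $h(a)=\frac12a^\top Aa-a_1+\sin^3(a_m)$ with $A$ tridiagonal, and let $F(x)=h(U^\top x)$, where $U$ has orthonormal columns $u_1,\dots,u_m$. The function $h$ is a zero-chain, but
\begin{equation}\label{eq:leak}
\nabla F(v)+\nabla F(-v)-2\nabla F(0)=6\sin^2\langle u_m,v\rangle\,\cos\langle u_m,v\rangle\;u_m .
\end{equation}
With a random $v$, three queries reveal the end of the chain in any dimension. Randomized lower bounds therefore use chains that are flat near zero. A quadratic coupling cannot be flat on an open set unless it vanishes.

This paper shows that the zero-chain property alone is enough.
\begin{itemize}
\item \textbf{Deterministic setting.} For exact oracles, every $C^\infty$ zero-chain yields a distribution of instances on which all randomized algorithms fail for the same number of queries (Theorem~\ref{th:main}). The result is a black box, and it loses no constant factor. It preserves derivative bounds of every order, quadratic lower levels and min-max structure.
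\item \textbf{Stochastic setting.} Probability-$p$ zero-chains transfer as well (Theorem~\ref{th:stoch}). The gradient estimator may be discontinuous, and the algorithm may see exact function values.
\item \textbf{Implications.} Randomization does not improve the dimension-free complexity of bilevel optimization with a quadratic lower level, up to logarithms. The same holds for nonconvex-strongly-concave min-max problems and for highly smooth minimization (Corollary~\ref{co:rates}). The general theorem uses a very large dimension. For the $\kappa^{5/2}\epsilon^{-2}$ bound, we give a separate construction in polynomial dimension (Theorem~\ref{th:poly}).
\end{itemize}

\section{Related Works}
\textbf{Zero-chain lower bounds.} Chain constructions go back to \citet{ny}. \citet{carmon1,carmon2} formalized them for nonconvex problems and proved the transfer to deterministic algorithms. \citet{zhou} sharpened their first-order bounds for highly smooth functions. \citet{li} and \citet{zhang} treated min-max problems by inserting a quadratic chain between consecutive nonconvex links. \citet{ji2026} and \citet{cjz} developed this nesting for bilevel problems.

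\medskip\noindent\textbf{Randomized algorithms and flat chains.} \citet{ws}, \citet{carmon1} and \citet{arjevani} combine a random rotation with a flat, or ``robust'', chain. \citet{pan} follow this route to an $\Omega(\epsilon^{-6})$ bound for stochastic bilevel problems with a nonquadratic lower level; see also \citet{gu} and \citet{wu}. In this approach, the instance is designed for the rotation argument. Our theorem takes a given chain as input.

\medskip\noindent\textbf{Randomized algorithms and matrices.} For pure matrix-vector problems, \citet{chewi} reduce adaptive algorithms to block Krylov methods. The closest work to ours is \citet{ser}, together with \citet{simchowitz}. They plant a vector in a Gaussian matrix and show that the information about it grows only geometrically with the number of queries. We borrow this idea. A Gaussian matrix cannot hide a nonlinear function, since it cancels from \eqref{eq:leak}. Our new ingredients are polynomial noise whose degree grows with the query budget, an interpolation bound that is uniform over query locations, and a cutoff at a hidden radius.

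\section{Preliminaries}
\textbf{Notations.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\su(a)$ for the set of nonzero coordinates of $a$. The \emph{$q$-jet} of a function at a point is the list of its derivatives of orders $0,\dots,q$ there. All balls are centered at the origin.

\subsection{Function Class}
\begin{definition}\label{def:class}
Fix integers $J_f,J_g\ge2$, finite constants $L_{f,j},L_{g,j}\ge0$ and $\mu,\Delta>0$, and $C\in(0,\infty]$. The class $\F$ consists of the pairs of $C^\infty$ functions $f,g$ on $\R^m\times\R^n$, for any $m$ and $n$, such that
\begin{enumerate}
\item $\|\nabla^jf\|\le L_{f,j}$ for $2\le j\le J_f$, and $\|\nabla^jg\|\le L_{g,j}$ for $2\le j\le J_g$;
\item $\|\nabla_yf\|\le C$ and $\nabla^2_{yy}g\succeq\mu I$;
\item $H(0)-\inf H\le\Delta$.
\end{enumerate}
The class $\F^\eta$ is obtained by adding $\eta$ to $L_{f,j},L_{g,j},C,\Delta$ and subtracting $\eta$ from $\mu$.
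\end{definition}
We put $\kappa=L_{g,2}/\mu$. The usual bilevel assumptions correspond to $J_f=2$ and $J_g=3$. We distinguish four \emph{types} of instance:
\begin{itemize}
\item \emph{general}, with no further restriction;
\item \emph{quadratic}, where $g$ is a polynomial of degree two;
\item \emph{min-max}, where $g=-f$, $C=\infty$, and $f$ and $g$ have the same derivative bounds;
\item \emph{single-level}, where $y$ and $g$ are absent, $C=\infty$ and $H=f$.
\end{itemize}

\subsection{Algorithm Class}
The exact first-order oracle returns the values and gradients of $f$ and $g$ at a query point.
\begin{definition}
A randomized algorithm with $N$ rounds and batch size $B$ queries $B$ points in each round and then outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of a random seed and of the answers in earlier rounds.
\end{definition}
Sequential algorithms have $B=1$. The algorithm may know the dimension and the distribution of the instance. Its queries may have any norm, and it computes with exact real numbers.

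\section{Lower Bounds in Deterministic Setting}
\subsection{Useful Techniques for Lower-Bound Construction}
The next definition records what a zero-chain proof establishes.
\begin{definition}\label{def:chain}
A pair $(f,g)$ is an \emph{$(N,\epsilon)$-chain} if there are sets of coordinates $\emptyset=S_0\subseteq\dots\subseteq S_N$ of $\R^{m+n}$ such that
\[
\su(a)\subseteq S_{t-1}\ \Longrightarrow\ \su\nabla f(a)\cup\su\nabla g(a)\subseteq S_t\qquad(1\le t\le N),
\]
and $\|\nabla H(x)\|\ge\epsilon$ whenever $\su(x,0)\subseteq S_N$. We write $P_t$ for the projection onto the coordinates in $S_t$.
\end{definition}

We use two standard tools. The first is a multivariate form of Newton interpolation. Its coefficients stay bounded when the nodes approach each other.

\begin{lemma}[\citealt{kergin}; \citealt{mm}]\label{le:kergin}
Let $e$ be a smooth function on a Euclidean space, and let $z_0,\dots,z_D$ be points, possibly repeated. Let $T_j$ be $1/j!$ times the average of $\nabla^je(\sum_{i\le j}t_iz_i)$ over the simplex $\{t_i\ge0,\ \sum_{i\le j}t_i=1\}$. Then the polynomial
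\[
z\mapsto\sum_{j=0}^DT_j[z-z_0,\dots,z-z_{j-1}]
\]
has the same $q$-jet as $e$ at every point that occurs at least $q+1$ times in the list.
\end{lemma}

The second is a Gaussian polynomial. For tensors $w=(w_0,\dots,w_D)$ with $w_j\in(\R^{2d})^{\otimes j}$, put
\[
p_w(z)=\sum_{j=0}^D\langle w_j,z^{\otimes j}\rangle,\qquad\|w\|^2=\sum_{j=0}^D\|w_j\|_F^2 .
\]
A \emph{mask} of degree $D$ and size $s$ is the polynomial $sd^{-1/2}p_W$, where the entries of $W$ are independent standard Gaussians.

\begin{lemma}\label{le:small}
With probability tending to one as $d\to\infty$, a mask and all its derivatives are bounded by $c(D,R)\,s$ on the ball of radius $R$. The constant $c(D,R)$ does not depend on $d$ or $s$.
\end{lemma}

\subsection{Main Result: A Transfer Theorem for First-Order Oracles}
\begin{theorem}\label{th:main}
Suppose that $\F$ contains an $(N,\epsilon)$-chain of one of the four types. Let $B\ge1$ and $0<\eta<\min\{\mu,\epsilon,1\}$. Then there is a distribution over instances $(\tf,\tg)\in\F^\eta$ of the same type, all of one finite dimension, with the following property. For every randomized algorithm with $N$ rounds and batch size $B$,
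\[
\PP\big(\|\nabla\tH(\hat x)\|\ge\epsilon-\eta\big)\ge1-\eta,
\]
where $\tH$ is the hyper-objective of $(\tf,\tg)$.
\end{theorem}

The bounds below were proved in the cited papers for zero-respecting or deterministic algorithms. We display only the dependence on $\kappa$ and $\epsilon$.

\begin{corollary}\label{co:rates}
In the parameter ranges of the cited results, the following lower bounds on the number of first-order queries hold for all randomized algorithms with any fixed positive success probability.
\begin{enumerate}
\item Bilevel problems with a quadratic lower level \citep{cjz}: $\Omega(\kappa^{5/2}\epsilon^{-2})$ if $J_f=2$, $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ if $J_f=3$, and $\Omega(\kappa^{13/6}\epsilon^{-5/3})$ if $J_f\ge4$.
\item Nonconvex-strongly-concave min-max problems \citep{li}: $\Omega(\sqrt\kappa\,\epsilon^{-2})$.
\item Single-level problems (\citealt{zhou}; \citealt[Theorem~3.1]{cjz}): $\Omega(\epsilon^{-7/4})$ if $J_f=3$, and $\Omega(\epsilon^{-5/3})$ if $J_f\ge4$.
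\end{enumerate}
\end{corollary}
\begin{proof}
For each bound, \citet{cjz} or \citet{li} construct an $(N,\epsilon)$-chain with $N$ of the stated order. These chains are built from quadratics and the functions $\Psi,\Phi,\Upsilon_r$ of \citet{carmon1,carmon2}, so they are $C^\infty$ with bounded derivatives of each order $j\ge2$. Take the chain for halved upper bounds and for doubled $\mu$ and $\epsilon$, and apply Theorem~\ref{th:main} with a small $\eta$.
\end{proof}

Deterministic algorithms match, up to logarithmic factors, the first two bounds in item~1 \citep{cjz}, the bound in item~2 \citep{lin}, and the bounds in item~3 \citep{guilty}. These are therefore the randomized complexities as well.

The dimension in our proof of Theorem~\ref{th:main} is at least doubly exponential in $N$. This does not affect dimension-free complexity. For the quadratic case raised by \citet{ji2026}, a polynomial dimension is enough.

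\begin{theorem}\label{th:poly}
There is a numerical constant $c>0$ such that the following holds. Let $\kappa=L/\mu\ge54$ and $\epsilon\le c\kappa\sqrt{L\Delta}$. Take $J_f=2$, $L_{f,2}=L_{g,2}=L$ and $C=\sqrt{L\Delta}/c$. For some $N=\Theta(\kappa^{5/2}L\Delta\epsilon^{-2})$, there is a distribution over quadratic instances in $\F$ of dimension $O(N^9)$ on which every randomized algorithm with $N$ queries has $\|\nabla H(\hat x)\|\ge\epsilon$ with probability at least $0.9$.
\end{theorem}
Appendix~\ref{app:poly} gives a direct proof.

\subsection{Proof Outline for the Transfer Theorem}\label{sec:outline}
Let $U=\operatorname{diag}(U_x,U_y)$, where $U_x\in\R^{d\times m}$ and $U_y\in\R^{d\times n}$ are independent and uniformly distributed among matrices with orthonormal columns. We write $z=(x,y)\in\R^{2d}$. For the single-level type, delete everything that involves $y$ or $g$.

\medskip\noindent\textbf{Masking.} A bounded query has overlap about $d^{-1/2}$ with a hidden column of $U$. The answer then changes by about $d^{-1/2}$, in a bounded number of directions. A mask is uniformly small, yet it adds noise of order $sd^{-1/2}$ in \emph{every} direction. So the signal-to-noise ratio of the leak stays bounded as $d$ grows. The next theorem shows that this remains true for adaptive queries, however close together they are.

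\begin{theorem}[Masking]\label{th:mask}
Let $h$ be a finite tuple of $C^\infty$ functions on $\R^{m+n}$, and let $q\ge0$, $R\ge1$ and $s>0$. Let $P_0,\dots,P_N$ project onto nested sets of coordinates. Assume that for $1\le t\le N$,
\begin{equation}\label{eq:vanish}
\text{the $q$-jet of $h-h\circ P_t$ vanishes on the range of $P_{t-1}$.}
\end{equation}
Add to each component of $h(U^\top z)$ an independent mask of size $s$ and degree $(q+1)NB$. For a quadratic component, degree two may be used instead.

Consider a randomized player who, in round $t$, is told $UP_{t-1}$ and chooses $B$ points in the ball of radius $R$. For $t\le N$, the player then receives the $q$-jets of the masked functions at these points. There is a constant $K$, independent of the player and of $d\ge2(m+n)$, such that every point $z$ chosen in a round $t\le N+1$ satisfies
\[
\E\,\|(I-P_{t-1})U^\top z\|^2\le K/d .
\]
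\end{theorem}

Let $(f,g)$ be the given chain. After adding a constant, we may assume $H(0)=0$. Put $g_0(x,y)=g(x,y)-\frac\mu2\|y\|^2$. By Definition~\ref{def:chain}, the tuple $h=(f,g_0)$ satisfies \eqref{eq:vanish} with $q=1$. Take the masks of Theorem~\ref{th:mask} for batch size $3B$, using degree two for $g_0$ in the quadratic type. Define
\[
\varphi(z)=f(U^\top z)+\text{mask},\qquad\gamma(z)=g_0(U^\top z)+\tfrac\mu2\|y\|^2+\text{mask}.
\]

\medskip\noindent\textbf{The instance.} We must switch off these functions far from the origin, where the masks grow and the overlaps are no longer small. Fix a nonincreasing $C^\infty$ function $\psi$ with $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. For small $\omega,\beta>0$ and an integer $k\ge1$, put
\[
r_k=e^{k/\omega},\qquad\chi_k(z)=\psi(\omega\log\|z\|-k),\qquad\theta(x)=\beta\,(1-\chi_k(x))\|x\|^2 .
\]
Thus $\chi_k(z)=1$ for $\|z\|\le r_k$, and $\chi_k(z)=0$ for $\|z\|\ge r_{k+1}$. Draw $k$ uniformly from $\{5,10,\dots,5M\}$, independently of $U$ and the masks, and put $R=r_{5M+4}$.

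Let $b=1$ if $C<\infty$, and $b=0$ otherwise. For the general and single-level types, define
\begin{align}
\tf(z)&=\chi_{k+2}(z)\,\varphi(z)+b\,(1-\chi_{k+2}(z))\,\chi_{k+3}(x)\,\varphi(x,0)+\theta(x),\label{eq:tf}\\
\tg(z)&=\chi_{k+3}(z)\,\gamma(z)+(1-\chi_{k+3}(z))\,\tfrac\mu2\|y\|^2.\label{eq:tg}
\end{align}
For the quadratic type, keep \eqref{eq:tf} and take $\tg=\gamma$. If $g(\cdot,0)=0$, one may take $\tg(z)=\gamma(z)-\gamma(x,0)$ to preserve this form too. For the min-max type, put $L=L_{f,2}$ and take
\begin{equation}\label{eq:mm}
\tf(z)=-\tg(z)=-\chi_{k+2}(z)\,\gamma(z)+(1-\chi_{k+2}(z))\,\tfrac12\big(L\|x\|^2-\mu\|y\|^2\big)+\theta(x).
\end{equation}

\medskip\noindent\textbf{Validation of the instance.} Let $\mathcal E$ be the event that the masks obey the bounds of Lemma~\ref{le:small}.

\begin{lemma}\label{le:valid}
Choose $\beta$ small enough, and then $\omega$ small enough. For every $M$, all sufficiently small $s>0$ have the following property, independently of $d$. On $\mathcal E$, for each value of $k$:
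\begin{enumerate}
\item[(a)] $(\tf,\tg)$ belongs to $\F^\eta$ and has the same type as $(f,g)$;
\item[(b)] $\|\nabla\tH(x)-U_x\nabla H(U_x^\top x)\|\le\eta/2$ if $\|x\|<r_k$;
\item[(c)] $\|\nabla\tH(x)\|\ge\epsilon$ if $\|x\|>r_{k+4}$.
\end{enumerate}
\end{lemma}

The cutoffs may create stationary points with norm in $[r_k,r_{k+4}]$. We allow this, because the algorithm cannot locate that interval.

\begin{lemma}\label{le:window}
An algorithm that makes $NB$ queries satisfies $\PP(\|\hat x\|\in[r_k,r_{k+4}])\le3^{NB+1}/M$.
\end{lemma}

Appendix~\ref{app:det} proves Theorem~\ref{th:mask} and Lemmas~\ref{le:small}--\ref{le:window}. We now combine them.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Take $M\ge2\cdot3^{NB+1}/\eta$, and choose $\beta,\omega,s$ by Lemma~\ref{le:valid}. Only $d$ remains free.

For each fixed $k$, a player in Theorem~\ref{th:mask} can simulate the algorithm exactly. Given a query $z=(x,y)$, the player submits $0$, $z$ and $(x,0)$. Any of these points that lies outside the ball of radius $R$ is first shrunk radially into the ball. Outside that ball, the cutoffs remove $\varphi$ and $\gamma$, except for $\gamma$ in the quadratic type. In that case, the values and gradients of $\gamma$ at two points of a ray determine them on the whole ray. So the player can compute every answer.

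In round $N+1$, the player chooses $(\hat x,0)$ if $\|\hat x\|\le R$. By Theorem~\ref{th:mask} and Markov's inequality, for each $\tau>0$,
\begin{equation}\label{eq:overlap}
\PP\big(\|\hat x\|\le R\text{ and }\|(I-P_N)U^\top(\hat x,0)\|>\tau\big)\le\frac K{d\tau^2}.
\end{equation}
Choose $\tau$ so that $\nabla H$ varies by at most $\eta/2$ over distances at most $\tau$ in the ball of radius $R$.

Suppose that $\mathcal E$ holds and that the events in \eqref{eq:overlap} and Lemma~\ref{le:window} do not occur. If $\|\hat x\|>r_{k+4}$, Lemma~\ref{le:valid}(c) applies. Otherwise $\|\hat x\|<r_k$, and $U_x^\top\hat x$ is within $\tau$ of its projection onto the coordinates in $S_N$. Definition~\ref{def:chain} and Lemma~\ref{le:valid}(b) then give $\|\nabla\tH(\hat x)\|\ge\epsilon-\eta$.

The excluded events have total probability at most $\eta/2+o(1)$ as $d\to\infty$, uniformly over algorithms. For large $d$, the law of $(\tf,\tg)$ conditioned on $\mathcal E$ is the required distribution.
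\end{proof}

\section{Lower Bounds in Stochastic Setting}
\subsection{Auxiliary Definitions}
As in \citet{ji2026}, a stochastic oracle returns the exact values of $f$ and $g$ and unbiased estimates $G=(G_f,G_g)$ of their gradients. Each estimate has variance at most $\sigma^2$, and each call uses fresh randomness. The following notion comes from \citet{arjevani}. We state it with exact supports, so it asks for no robustness to small coordinates.

\begin{definition}
A pair with a stochastic oracle is a \emph{$(T,p,\epsilon)$-chain} if there are sets $\emptyset=S_0\subseteq\dots\subseteq S_{T+1}$, the last containing all coordinates, such that:
\begin{enumerate}
\item if $\su(a)\subseteq S_j$ with $j\le T$, then both estimates at $a$ are supported in $S_{j+1}$ almost surely, and with probability at least $1-p$ both are supported in $S_j$;
\item $\|\nabla H(x)\|\ge\epsilon$ whenever $\su(x,0)\subseteq S_T$.
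\end{enumerate}
\end{definition}

\subsection{Main Result: A Transfer Theorem for Stochastic Oracles}
\begin{theorem}\label{th:stoch}
Suppose that $\F$ contains a $(T,p,\epsilon)$-chain with variance $\sigma^2$, of general, min-max or single-level type. Let $N\ge1$ and $0<\eta<\min\{\mu,\epsilon,1\}$. Then there is a distribution over instances of the same type in $\F^\eta$, with oracles of variance at most $\sigma^2+\eta$, on which every randomized algorithm with $N$ queries satisfies
\[
\PP\big(\|\nabla\tH(\hat x)\|<\epsilon-\eta\big)\le\PP\big(\operatorname{Bin}(N,p)>T\big)+\eta .
\]
For $N\le T/(4p)$, the right side is at most $1/4+\eta$.
\end{theorem}
The binomial term is the bound that the chain gives for zero-respecting algorithms. So this transfer also loses only $\eta$. Unlike Theorem~\ref{th:main}, it does not keep a quadratic lower level quadratic. The proof is in Appendix~\ref{app:stoch}.

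\section{Conclusion}
For unconstrained smooth bilevel, min-max and single-level problems, a $C^\infty$ zero-chain certifies a dimension-free lower bound against all randomized algorithms. In particular, $\kappa^{5/2}\epsilon^{-2}$ is the complexity of bilevel optimization with a quadratic lower level, up to logarithms, whether or not the algorithm is randomized. New lower bounds for these classes can be proved by tracking supports, with no separate argument for randomization.

\appendix
\section{Some Discussions on Future Works}
We do not know whether every chain can be transferred in dimension polynomial in $N$. Our theorems also assume a $C^\infty$ chain on an unconstrained domain. They do not cover arguments in which an adversary changes the shape of the function in response to the queries. On the other hand, Theorem~\ref{th:mask} holds for oracles of every order and mentions no function class or accuracy measure. To treat another class, one needs a counterpart of Lemma~\ref{le:valid}.

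\section{Proofs for Deterministic Setting}\label{app:det}
\subsection{Proof of Lemma~\ref{le:small}}
For $j\ge1$, take a $\frac1{2j}$-net of the unit sphere of $\R^{2d}$ with at most $(1+4j)^{2d}$ points. The operator norm of $W_j$ is at most twice the largest of the numbers $|W_j[v_1,\dots,v_j]|$ with all $v_i$ in the net. Each $W_j[v_1,\dots,v_j]$ is a standard Gaussian. A union bound gives $\|W_j\|\le c_j\sqrt d$ with probability $1-o(1)$, and the same holds for $W_0$. Now differentiate $p_W$ term by term. \qed

\subsection{Proof of Theorem~\ref{th:mask}}
We condition on the seed, so the player is deterministic. Put
\[
F(z)=h(U^\top z),\qquad F_t(z)=h(P_tU^\top z).
\]
Let $Z_t$ be the set of points chosen in rounds $1,\dots,t$, and let $\Pi_t$ be the orthogonal projection onto their span. Define
\[
\delta_t=\|(I-P_{t-1})U^\top\Pi_t\|_F .
\]
It suffices to bound $d\,\E\delta_t^2$. No constant below depends on $d$, on $U$ or on the chosen points. Let $\W$ be the direct sum of the coefficient spaces of the masks. For $w\in\W$, we write $p_w$ for the corresponding tuple of polynomials.

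\medskip\noindent\textbf{Step 1: the leak has a small interpolant.} We claim that for $t\le N$ there is $w\in\W$ such that
\begin{equation}\label{eq:interp}
p_w\text{ and }F-F_t\text{ have the same $q$-jets on }Z_t,\qquad\|w\|\le K_1\delta_t .
\end{equation}
We treat one component at a time. For $a,a'\in\R^{m+n}$, let
\[
\Gamma(a,a')=\sum_{i=0}^q\frac1{i!}\nabla^i(h-h\circ P_t)(a)[a',\dots,a'].
\]
By \eqref{eq:vanish}, $\Gamma(P_{t-1}a,a')=0$. Integrating along the segment from $P_{t-1}a$ to $a$ gives
\[
\Gamma(a,a')=\langle\Xi(a,a'),(I-P_{t-1})a\rangle
\]
for a smooth map $\Xi$ that does not depend on $d$. Define
\[
e(z)=\Gamma\big(U^\top\Pi_tz,\;U^\top(I-\Pi_t)z\big).
\]
This is the Taylor polynomial of order $q$ of $F-F_t$ at $\Pi_tz$, evaluated at $z$. Hence the smooth function $F-F_t-e$ is locally $O(\|z-\Pi_tz\|^{q+1})$. Its $q$-jet therefore vanishes on the range of $\Pi_t$, which contains $Z_t$.

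The function $e$ is the inner product of two maps. The first is $\Xi$ composed with a linear contraction. The second is the linear map $(I-P_{t-1})U^\top\Pi_t$, of norm at most $\delta_t$. By the product rule, $\|\nabla^je\|=O(\delta_t)$ on the ball of radius $R$, for each fixed $j$. Moreover, $e$ depends on at most $2(m+n)$ linear forms. Thus
\[
\|\nabla^je\|_F\le(2m+2n)^{j/2}\|\nabla^je\|=O(\delta_t).
\]
If the component is quadratic, so is $e$, and we take its Taylor coefficients at $0$. In general, apply Lemma~\ref{le:kergin} to $e$, listing each point of $Z_t$ exactly $q+1$ times. The interpolant has degree less than $(q+1)NB$, and $\|T_j\|_F=O(\delta_t)$. Expand it in powers of $z$. Each contraction with a node multiplies a Frobenius norm by at most $R$. This proves \eqref{eq:interp}.

\medskip\noindent\textbf{Step 2: the answers in Gaussian form.} Let $\K_t\subseteq\W$ be the orthogonal complement of
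\[
\{w\in\W:\text{the $q$-jets of $p_w$ vanish on }Z_t\},
\]
and put $\K_0=\{0\}$. These spaces increase with $t$. An element of $\K_t$ is determined by the jets of its polynomial on $Z_t$, and projection onto $\K_t$ preserves those jets.

Let $v_t,v_t'\in\K_t$ have the same jets on $Z_t$ as $F$ and $F_t$, respectively. They exist by Lemma~\ref{le:kergin}, or directly for a quadratic component. The projection of $v_t$ onto $\K_{t-1}$ is $v_{t-1}$, where $v_0=0$. The difference $v_t-v_t'$ is the projection of the vector $w$ in \eqref{eq:interp}, so
\begin{equation}\label{eq:shift}
\|v_t-v_t'\|\le K_1\delta_t .
\end{equation}

Let $Q_t$ be the projection onto $\K_t\cap\K_{t-1}^\perp$, and put $Y_t=Q_t(v_t+sd^{-1/2}W)$. Then $Y_1+\dots+Y_t$ is the projection of $v_t+sd^{-1/2}W$ onto $\K_t$. Its jets on $Z_t$ are exactly the answers received. So the points of round $t$ are a fixed measurable function of $(UP_{t-1},Y_{<t})$.

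Given $(U,Y_{<t})$, both $Q_t$ and $v_t$ are determined. By induction on $t$, the component of $W$ in $\K_{t-1}^\perp$ is conditionally a standard Gaussian on that space. Indeed, each round reveals the projection of this component onto an already determined subspace, and orthogonal Gaussian components are independent. Therefore
\begin{equation}\label{eq:gauss}
Y_t\mid(U,Y_{<t})\ \sim\ \mathcal N\big(Q_tv_t,\ s^2d^{-1}Q_t\big).
\end{equation}

\medskip\noindent\textbf{Step 3: a process without leaks.} Let $\PP$ be the law of $(U,Y_1,\dots,Y_N)$. Define a law $\QQ$ with the same distribution of $U$ and the same rule for choosing points, but with $v_t'$ in place of $v_t$ in \eqref{eq:gauss}.

The function $F_t$ depends on $U$ only through $UP_t$. Under $\QQ$, it follows that $Y_{<t}$ is conditionally independent of $U$ given $UP_{t-1}$. Given $(UP_{t-1},Y_{<t})$, the projection $\Pi_t$ is fixed. Each unrevealed column $u$ of $U$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$.

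For a fixed unit vector $v$, the even moments of $\sqrt{d'}\langle u,v\rangle$ are at most those of a standard Gaussian. Hence $\E\exp(d\langle u,v\rangle^2/8)\le\sqrt2$. Using an orthonormal basis of the range of $\Pi_t$, we can write $\delta_t^2$ as a sum of at most $K_2=(m+n)(N+1)B$ such terms. Convexity of the exponential gives
\begin{equation}\label{eq:mgf}
\E_\QQ\exp\Big(\frac{d\,\delta_t^2}{8K_2}\Big)\le\sqrt2\qquad(1\le t\le N+1).
\end{equation}

\medskip\noindent\textbf{Step 4: growth of information.} Let $I_t$ be the Kullback--Leibler divergence $\operatorname{KL}(\PP\,\|\,\QQ)$ of the laws of $(U,Y_1,\dots,Y_t)$. Then $I_0=0$. The variable $\delta_t$ is a function of $(U,Y_{<t})$. The Donsker--Varadhan inequality $\E_\PP X\le\operatorname{KL}(\PP\,\|\,\QQ)+\log\E_\QQ e^X$ and \eqref{eq:mgf} give
\begin{equation}\label{eq:dv}
d\,\E_\PP\delta_t^2\le8K_2(I_{t-1}+1).
\end{equation}
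For $t\le N$, the chain rule for divergence and \eqref{eq:shift} give
\[
I_t-I_{t-1}=\frac d{2s^2}\,\E_\PP\|Q_t(v_t-v_t')\|^2\le\frac{4K_1^2K_2}{s^2}\,(I_{t-1}+1).
\]
Thus $I_t+1\le(1+4K_1^2K_2/s^2)^t$. By \eqref{eq:dv}, the theorem holds with
\[
K=8R^2K_2\,(1+4K_1^2K_2/s^2)^N.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{le:valid}}
Constants in $O(\cdot)$ depend only on $\F$, the given chain and $\psi$. Constants in $O_R(\cdot)$ may also depend on $\beta,\omega,R$ and the degrees of the masks. None depends on $d$.

Let $\varphi^0,\gamma^0$ denote $\varphi,\gamma$ without their masks. Then
\[
\gamma^0(z)=g(U^\top z)+\tfrac\mu2\|(I-U_yU_y^\top)y\|^2 .
\]
The pair $(\varphi^0,\gamma^0)$ belongs to $\F$. Its lower-level solution is $y^\circ(x)=U_yy^*(U_x^\top x)$, and its hyper-objective is $H(U_x^\top x)$. In the min-max type, the same statements hold for $(-\gamma^0,\gamma^0)$. Since $y^*$ is $\kappa$-Lipschitz, $\|y^\circ(x)\|=O(1+\|x\|)$.

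\medskip\noindent\textbf{Derivative bounds.} The chain rule gives $\|\nabla^i\chi_k(z)\|=O(\omega\|z\|^{-i})$ for $i\ge1$, and these derivatives vanish for $\|z\|\le1$. Suppose that two functions $u,v$ have $j$th derivatives of size $O((1+\|z\|)^{\max\{2-j,0\}})$ for $0\le j\le J$. This holds for $\varphi^0$ with $J=J_f$, and for $\gamma^0$ with $J=J_g$. For each of our cutoffs $\chi$, the product rule gives
\begin{equation}\label{eq:blend}
\nabla^j\big(\chi u+(1-\chi)v\big)=\chi\nabla^ju+(1-\chi)\nabla^jv+O(\omega)\qquad(2\le j\le J).
\end{equation}

Apply \eqref{eq:blend} first to $\chi_{k+3}(x)\varphi^0(x,0)$, and then to the unmasked versions of \eqref{eq:tf}--\eqref{eq:mm}. In each case, the main term is a convex combination of tensors that obey the original bound. The term $\theta$ adds $O(\beta)$ to these derivatives. The masks add $O_R(s)$, since each mask is either cut off within radius $R$ or quadratic. So every bound in item~1 of Definition~\ref{def:class} increases by at most $O(\beta+\omega)+O_R(s)$. In the same way,
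\[
\nabla^2_{yy}\tg\succeq\big(\mu-O(\omega)-O_R(s)\big)I .
\]
If $C<\infty$, note that $\chi_{k+3}(x)=1$ on the support of $\chi_{k+2}(z)$. Hence
\[
\nabla_y\tf=\chi_{k+2}\nabla_y\varphi+\big(\varphi(x,y)-\varphi(x,0)\big)\nabla_y\chi_{k+2}.
\]
Since $|\varphi^0(x,y)-\varphi^0(x,0)|\le C\|y\|$, this has norm at most $C+O(\omega)+O_R(s)$.

\medskip\noindent\textbf{The region $\|x\|\le r_{k+1}$.} Let $\widetilde y(x)$ minimize $\tg(x,\cdot)$. For small $\omega$, we have $\|(x,y^\circ(x))\|\le r_{k+2}-1$. Near this point, $\chi_{k+2}=\chi_{k+3}=1$. Thus $\nabla_y\tg(x,y^\circ(x))=O_R(s)$, and strong convexity gives $\|\widetilde y(x)-y^\circ(x)\|=O_R(s)$. Now use the formula
\[
\nabla\tH(x)=\Big(\nabla_x\tf-\nabla^2_{xy}\tg\,(\nabla^2_{yy}\tg)^{-1}\nabla_y\tf\Big)(x,\widetilde y(x)),
\]
together with the smoothness of $f$ and $g$ on a fixed compact set. We obtain
\begin{equation}\label{eq:inner}
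\tH(x)=H(U_x^\top x)+\theta(x)+O_R(s),\qquad\nabla\tH(x)=U_x\nabla H(U_x^\top x)+\nabla\theta(x)+O_R(s).
\end{equation}
Since $\theta=0$ for $\|x\|\le r_k$, this proves (b).

\medskip\noindent\textbf{The region $\|x\|\ge r_{k+1}$.} Here $\theta(x)=\beta\|x\|^2$. We claim that for small $s$,
\begin{equation}\label{eq:outer}
\tH(x)\ge(\beta-O(\omega))\|x\|^2-O(1+\|x\|).
\end{equation}

First consider \eqref{eq:tf} at $z=(x,\widetilde y(x))$. If $\chi_{k+2}(z)\ne0$, then $\|z\|<r_{k+3}$, so $\nabla_y\gamma(z)=0$. Again $\widetilde y(x)$ is within $O_R(s)$ of $y^\circ(x)$, and so $\varphi(z)\ge-\Delta-1$. The second term of \eqref{eq:tf} is present only if $C<\infty$ and $\|x\|\le R$. In that case,
\[
\varphi(x,0)\ge H(U_x^\top x)-C\|y^\circ(x)\|-1\ge-O(1+\|x\|).
\]
This proves \eqref{eq:outer} for all types except min-max.

For the min-max type, put $c=\chi_{k+2}(x,0)$ and $y^\circ=y^\circ(x)$. We use $\tH(x)\ge\tf(x,cy^\circ)$. The norm of $(x,cy^\circ)$ lies between $\|x\|$ and $O(\|x\|)$, so $\chi_{k+2}(x,cy^\circ)=c+O(\omega)$. Replacing this cutoff by $c$ and dropping the mask changes $\tf(x,cy^\circ)$ by $O(\omega)\|x\|^2+O_R(s)$. The function $u(y)=-\gamma^0(x,y)+\frac\mu2\|y\|^2$ is concave. Apart from $\theta$, what remains is
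\[
c\,u(cy^\circ)-\tfrac\mu2c^2\|y^\circ\|^2+(1-c)\tfrac L2\|x\|^2\ \ge\ c^2H(U_x^\top x)+(1-c)\Big(c\,u(0)+\tfrac L2\|x\|^2\Big).
\]
By smoothness, $u(0)=f(U_x^\top x,0)\ge-\frac L2\|x\|^2-O(1+\|x\|)$. So \eqref{eq:outer} holds in this case too.

For $\omega$ small relative to $\beta$, the right side of \eqref{eq:outer} is nonnegative, because $\|x\|\ge e^{1/\omega}$. Together with \eqref{eq:inner}, this gives $\tH(0)-\inf\tH\le\Delta+O_R(s)$, which completes (a).

Finally, for $\|x\|>r_{k+4}$, the hyper-objective is $\beta\|x\|^2$, or $(\beta+L/2)\|x\|^2$ in the min-max type. Its gradient has norm at least $2\beta e^{1/\omega}$. This proves (c) for small $\omega$. \qed

\subsection{Proof of Lemma~\ref{le:window}}
Fix $U$, the masks and the seed, and list the queries in order. Consider a query $z=(x,y)$ such that neither $\|x\|$ nor $\|z\|$ lies in $[r_k,r_{k+4}]$. There are three cases: both norms are below the interval, only $\|x\|$ is below it, or both are above it. In each case, all cutoffs are locally constant, and the answer is given by a formula that does not involve $k$.

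Run the algorithm on all sequences of these three formulas. This gives a ternary tree of depth $NB$ that does not depend on $k$. Its queries and outputs determine at most $3^{NB+1}$ norms. The $M$ possible intervals are disjoint, so at most $3^{NB+1}$ of them contain one of these norms. For every other value of $k$, the actual run follows a path of the tree, and the norm of its output avoids $[r_k,r_{k+4}]$. \qed

\section{Proof of Theorem~\ref{th:stoch}}\label{app:stoch}
Use the instance of Section~\ref{sec:outline} with $M\ge2\cdot3^{N+1}/\eta$. Take the masks of Theorem~\ref{th:mask} for $q=0$ and batch size two. Lemma~\ref{le:valid} holds for masks of any fixed degree. Let $u_i$ denote the columns of $U$, and put $p'=\eta/(4N)$.

\medskip\noindent\textbf{The oracle.} Fix a small $\tau>0$. For a point $z$, let $j$ be the least index such that $|\langle u_i,z\rangle|\le\tau$ for all $i\notin S_j$. Put $a=(a_x,a_y)=P_jU^\top z$. On $\mathcal E$ and for $\|z\|\le R$, the residuals
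\[
e_f=\nabla\varphi(z)-U\nabla f(a),\qquad e_g=\nabla\gamma(z)-U\nabla g(a)-\mu(0,y-U_ya_y)
\]
have norm $O_R(\tau+s)$. Draw $G$ from the given oracle at $a$, and draw an independent $\zeta\sim\operatorname{Bernoulli}(p')$. Then
\begin{equation}\label{eq:est}
UG_f+\frac\zeta{p'}e_f\qquad\text{and}\qquad UG_g+\mu(0,y-U_ya_y)+\frac\zeta{p'}e_g
\end{equation}
are unbiased for $\nabla\varphi(z)$ and $\nabla\gamma(z)$. For small $\tau$ and $s$, their variances are at most $\sigma^2+\eta$.

Differentiate \eqref{eq:tf}--\eqref{eq:mm}. Keep all function values exact, and replace each gradient of $\varphi$ or $\gamma$, at $z$ or $(x,0)$, by its estimate \eqref{eq:est}. In each formula, these gradients have nonnegative weights with sum at most one. A weight vanishes if its point lies outside the ball of radius $R$. So the resulting oracle is unbiased and has variance at most $\sigma^2+\eta$, however the estimates at the two points are correlated.

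We correlate them as follows. For $j\le T$, the law of $G$ at $a$ can be written as $(1-p)\nu_0+p\nu_1$. Here $\nu_0$ is concentrated on estimates supported in $S_j$, and $\nu_1$ on estimates supported in $S_{j+1}$. For $j=T+1$, let both be the law of $G$. Query $t$ uses one coin $b_t\sim\operatorname{Bernoulli}(p)$ and one coin $\zeta_t$ for both points, and it samples from $\nu_{b_t}$.

\medskip\noindent\textbf{Simulation.} Condition on $b_1,\dots,b_N$, put $j_t=b_1+\dots+b_t$, and suppose that $j_N\le T$. Apply Theorem~\ref{th:mask} with $q=0$ and the sets $S_{j_0},\dots,S_{j_N}$. For $q=0$, condition \eqref{eq:vanish} holds for any nested sets.

The player obtains the exact function values from the masking game. In round $t$, it computes $j$ and $a$ as if $\langle u_i,z\rangle=0$ for all $i\notin S_{j_{t-1}}$, and it sets $\zeta_t=0$. The sample $G$ is then supported in $S_{j_t}$. The player is told the columns in $S_{j_t}$ before its next move, so it can evaluate \eqref{eq:est}.

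This run agrees with the real one unless some $\zeta_t$ equals $1$, or a submitted point has $|\langle u_i,z\rangle|>\tau$ for an unrevealed column. The first event has probability at most $\eta/4$. The second has probability $o(1)$ as $d\to\infty$, by Theorem~\ref{th:mask}. The same theorem gives \eqref{eq:overlap} for the simulated output, with $P_T$ in place of $P_N$. These bounds are uniform over the finitely many coin sequences.

The proof of Lemma~\ref{le:window} applies after we also fix the randomness of the oracle. The last part of the proof of Theorem~\ref{th:main} now bounds the success probability by
\[
\PP(\operatorname{Bin}(N,p)>T)+\eta/4+\eta/2+o(1).
\]
Take $d$ large and condition on $\mathcal E$. The final claim of the theorem is Markov's inequality. \qed

\section{Proof of Theorem~\ref{th:poly}}\label{app:poly}
We start from the Laplacian blocks of \citet{ji2026} and couple them through averages. This gives the exponent $5/2$ first obtained by \citet{cjz}. To handle randomization, we replace each coordinate by a vector and put an independent rotation between consecutive layers of the chain. The notation in this appendix is local, except for $\psi$.

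\medskip\noindent\textbf{Lower level.} Let $\ell=\lfloor\sqrt{\kappa/54}\rfloor$, $n=3\ell$ and $N=T\ell$, where $T$ is chosen below. The variables are blocks $x_i,y_{ij}\in\R^d$ for $1\le i\le T$ and $1\le j\le n$. Assign $x_i$ to layer $i\ell+1$, and assign $y_{ij}$ to layer
\[
(i-1)\ell+\min\{\max\{j-\ell,1\},\ \ell+1\}.
\]
Let $O_1,\dots,O_{N+1}$ be independent Haar orthogonal $d\times d$ matrices. For a block $v$ in layer $t$, put $\bar v=(O_t\cdots O_1)^\top v$. Define
\[
\bar y_i^-=\ell^{-1/2}\sum_{j\le\ell}\bar y_{ij},\qquad\bar y_i^+=\ell^{-1/2}\sum_{j>2\ell}\bar y_{ij},
\]
\[
g=\frac L6\sum_{i=1}^T\Big[\frac12\sum_{j<n}\|\bar y_{i,j+1}-\bar y_{ij}\|^2+\frac1{2n^2}\sum_{j\le n}\|\bar y_{ij}\|^2-\langle\bar x_i,\bar y_i^+\rangle\Big].
\]
This quadratic is $L$-smooth. It is strongly convex in $y$ with modulus $L/(6n^2)\ge\mu$.

Let $A$ be the Laplacian of the path on $n$ vertices. Its kernel consists of the constants. Its other eigenvalues are $2-2\cos(\pi k/n)\ge4k^2/n^2$ for $1\le k<n$, and the entries of the corresponding unit eigenvectors are at most $\sqrt{2/n}$ in absolute value. As in \citet{ji2026}, the spectral expansion shows that every entry of $(A+n^{-2}I)^{-1}$ is within $\pi^2n/12$ of $n$. So the lower-level solution satisfies
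\[
\bar y_i^\pm=\alpha_\pm n^2\bar x_i\qquad\text{for some }\alpha_\pm\in[1/20,1]\text{ that depend only on }n .
\]

\medskip\noindent\textbf{Upper level.} We use the functions $\Psi,\Phi$ of \citet[Lemma~1]{carmon1}. They are $C^\infty$ with bounded derivatives, and
\[
0\le\Psi\le e,\qquad0\le\Psi'\le\sqrt{54/e},\qquad0\le\Phi\le\sqrt{2\pi e},\qquad0\le\Phi'\le\sqrt e .
\]
Moreover, $\Psi=\Psi'=0$ on $(-\infty,\frac12]$, and $\Psi(u)\Phi'(v)>1$ for $u\ge1$ and $|v|<1$.

Put $c_1=1+2\sup|\psi'|$ and $R_0=3(23c_1+1)$. Let $e_1$ be the first basis vector of $\R^d$, and define
\[
\Lambda(v)=\langle e_1,v\rangle\,\psi(\|v\|/R_0-1),\qquad\varrho(v)=\tfrac12R_0^2\Big(\sqrt{1+\|v\|^2/R_0^2}-1\Big).
\]
Then $\|\nabla\Lambda\|\le c_1$. Write $\Lambda_i^\pm=\Lambda(\bar y_i^\pm/(\alpha_\pm\lambda))$ and $\Lambda_0^+=1$, and let
\[
f=c_0L\lambda^2\sum_{i=1}^T\Big[\varrho\Big(\frac{\bar y_i^+}{\alpha_+\lambda}\Big)-\Psi(\Lambda_{i-1}^+)\Phi(\Lambda_i^-)\Big],\qquad\lambda=\frac{3\epsilon}{c_0Ln^2},\qquad T=\Big\lfloor\frac\Delta{12c_0L\lambda^2}\Big\rfloor .
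\]
The vectors $\bar y_i^\pm$ are mutually orthogonal components of $y$, and each occurs in at most two terms. So $f$ is $L$-smooth for a small numerical constant $c_0$, and $\|\nabla f\|=O(L\lambda\sqrt T)=O(\sqrt{L\Delta})$. The assumption on $\epsilon$ gives $T\ge1$, and hence $N=\Theta(\kappa^{5/2}L\Delta\epsilon^{-2})$.

\medskip\noindent\textbf{The hyper-objective.} Put $v_i=n^2\bar x_i/\lambda$, $\Lambda_i=\Lambda(v_i)$ and $\Lambda_0=1$. Then
\[
H=c_0L\lambda^2\sum_{i=1}^T\big[\varrho(v_i)-\Psi(\Lambda_{i-1})\Phi(\Lambda_i)\big].
\]
Since $H(0)\le0$, $\varrho\ge0$ and $\Psi\Phi<12$, the gap is at most $\Delta$.

Suppose that $\Lambda_T<1$, and let $j$ be the first index with $\Lambda_j<1$. The gradient of the sum with respect to $v_j$ is $\nabla\varrho(v_j)-a\nabla\Lambda(v_j)$, where $0\le a\le23$. Also, $a>1$ if $|\Lambda_j|<1$. There are two cases.
\begin{itemize}
\item If $\|v_j\|\ge R_0$, this gradient has norm at least $R_0/3-23c_1=1$.
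\item If $\|v_j\|<R_0$, its first coordinate is $a'\Lambda_j-a$ for some $a'\in[\frac13,\frac12]$. This is at most $-\frac13$, both for $\Lambda_j\le-1$ and for $|\Lambda_j|<1$.
\end{itemize}
So $\Lambda_T<1$ implies $\|\nabla H\|\ge c_0L\lambda n^2/3=\epsilon$.

\medskip\noindent\textbf{The rotations must be crossed one at a time.} Put $u_t=O_t\cdots O_1e_1$ and $u_0=e_1$. Consider the following game. In round $t\le N$, the player submits the at most $4N$ blocks of a query. It receives $O_jv$ and $O_j^\top v$ for every submitted $v$ and every $j$, and it receives the whole matrix $O_t$. Round $N+1$ is the output. Let $D=8N^2$.

Let $\mathcal G_t$ be generated by the seed, all $O_j$ with $j\ne t$, and the answers before round $t$. Let $A_t$ be the span of the vectors $v$ and $O_t^\top v$, over all $v$ submitted before round $t$. Then $\dim A_t\le D$ and $A_1=\{0\}$. Before round $t$, the matrix $O_t$ has been accessed only through products. Each product restricts its conditional Haar law to a smaller coset. So, given $\mathcal G_t$, it is uniform among the orthogonal matrices with the observed restriction to $A_t$.

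Write $\Pi_V$ for the projection onto a subspace $V$. Given $\mathcal G_t$, the vector $u_t$ equals $O_t\Pi_{A_t}u_{t-1}$ plus a vector that is uniform on a sphere of radius at most one in $(O_tA_t)^\perp$. For every $\mathcal G_t$-measurable subspace $V$ of dimension at most $D$, this gives
\[
\E\|\Pi_Vu_t\|\le\E\|\Pi_{A_t}u_{t-1}\|+\sqrt{D/(d-D)} .
\]
For $t\ge2$, the subspace $A_t$ is also $\mathcal G_{t-1}$-measurable, because $O_t$ and the queries through round $t-1$ are. By induction, $\E\|\Pi_Vu_t\|\le t\sqrt{D/(d-D)}$.

Now let $v$ be any vector chosen by the player in round $t$, and let $j\ge t$. Take $V$ to be the span of $(O_j\cdots O_{t+1})^\top v$. Markov's inequality gives
\begin{equation}\label{eq:haar}
\PP\Big(|\langle u_j,v\rangle|>\frac{\|v\|}{4R_0}\Big)\le4R_0(N+1)\sqrt{\frac D{d-D}} .
\end{equation}

\medskip\noindent\textbf{Simulation.} The function $g$ couples only blocks in equal or adjacent layers. So the player can compute its value and gradient from the products. The terms with $\varrho$ do not depend on the rotations. The term $\Psi(\Lambda_{i-1}^+)\Phi(\Lambda_i^-)$ depends on them only through $u_{t_i}$, where $t_i=(i-1)\ell+1$. In round $t$, the player evaluates this term exactly if $t_i\le t$. Otherwise, it sets the value and gradient of the term to zero.

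Recall that $\Lambda(v)=0$ for $\|v\|\ge2R_0$. For each omitted term, apply \eqref{eq:haar} with $j=t_i$ to the sum of the last $\ell$ blocks of $y_{i-1}$. Outside that event, $|\Lambda_{i-1}^+|\le\frac12$, so the omission is correct. Also apply \eqref{eq:haar} with $j=N+1$ to the output block $\hat x_T$. Outside that event, $|\Lambda_T|\le\frac12$.

There are at most $(N+1)T$ events in all. For some $d=O(N^8)$, their total probability is at most $0.1$. Outside them, the simulated run is the real run, and $\|\nabla H(\hat x)\|\ge\epsilon$. The total dimension is at most $4Nd=O(N^9)$. \qed

\end{document}
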